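\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}

\title{Convergence of Stagewise Proximal Pairwise Learning\\ via Deletion of One Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stagewise pairwise learning runs proximal stochastic gradient descent on a growing sample and passes the last iterate of each stage to the next. The convergence theorem of AlQuabeh and Abdurahimov states that, for a suitable step size $\gamma$, a stage of $T$ steps reduces an initial gap $\Delta$ to $\Delta/(\gamma\mu T)+\gamma\sigma^2$. The textbook argument gives this bound for the averaged iterate, and existing constant-step arguments for the last iterate lose a factor in the noise term. We give a short proof for the last iterate with the stated constants. It applies the standard one-step inequality at the first and last steps only, and links the two by deleting the first update. It covers every constant step $\gamma<1/L$ once $\gamma\mu T\ge\ln\frac{3T}{1-\gamma L}$. For shorter stages we obtain the same bound with decreasing steps, by a known technique, and leave the constant-step case open. The $O(n)$ complexity of stagewise training follows.
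\end{abstract}

\section{Introduction}
In AUC maximization, ranking and metric learning, the loss depends on two examples, so $n$ examples produce an objective with about $n^2$ terms. AlQuabeh and Abdurahimov \cite{source} minimize such objectives, with a nonsmooth regularizer, by doubly stochastic gradient descent (DSGD). Each step samples one pair and makes a proximal update, and each stage enlarges the training set. Their main guarantee \cite[Theorem 2]{source} concerns $\mu$-strongly convex, $L$-smooth losses with gradient variance at most $\sigma^2$. It says that the last iterate $w^T$ of a stage started at $w^0$ satisfies
\begin{equation}\label{eq:main}
\E[R(w^T)-R(w^*)]\le\frac{\Delta}{\gamma\mu T}+\gamma\sigma^2,
\qquad \Delta:=\E[R(w^0)-R(w^*)],
\end{equation}
where $w^*$ minimizes the regularized risk $R$. The step size is said to depend on the loss but is not specified, and the arXiv text contains no proof.

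The difficulty in \eqref{eq:main} is that it concerns the last iterate. The usual one-step inequality bounds the gap at time $t$ by the decrease of $\E\|w^t-w^*\|^2$ at that step. Summing over $t$ controls only the average gap, and the general methods for passing to the last gap cost a logarithm. We bound the last decrease directly. If the first update is deleted, the output has the law of $w^{T-1}$ and is exponentially close to $w^T$. The last decrease is therefore exponentially small, and nothing has to be summed. Table~\ref{tab} compares the arguments.

\begin{table}[h]
\centering\small
\caption{Last-iterate analyses with a constant step ($d$ is the dimension, $G$ a Lipschitz constant and $\sigma_*^2$ the variance at $w^*$). Only the first and last rows assume strong convexity.}
\label{tab}
\begin{tabular}{llll}
\toprule
Reference & Regularizer & Noise term & Argument\\
\midrule
\cite{bcn} & none & $O(\gamma\sigma^2L/\mu)$ & recursion on function values\\
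\cite{lz} & convex & $O(\gamma\sigma^2\ln T)$ & weighted sum with moving comparators\\
\cite{cr} & convex & $O(\gamma\sigma^2\ln T)$ & Moreau envelope and sum-of-squares identity\\
\cite{sk} & none & $O(\gamma\sigma_*^2\ln^3T)$ & deletion at dyadic scales and suffix averages\\
\cite{cc} & constraint & $O(\gamma G^2d^2/\ln(ed))$ & partial sums controlled in all directions\\
\midrule
Theorem~\ref{th:main} & convex & $\gamma\sigma^2$, under \eqref{eq:length} & deletion of one update\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
For the averaged iterate, \eqref{eq:main} is classical; see \cite{lan} and \cite[eq.~(13)]{cr}. Shamir and Zhang \cite{sz} reach the last iterate through suffix averages. Zamani and Glineur \cite{zg} use moving comparators, and Liu and Zhou \cite{lz} extend that method to stochastic composite problems. These are the simplest last-iterate proofs we know in the proximal setting. They avoid the logarithm when the steps decay linearly (see also \cite{defazio}), but not when the step is constant. Condat and Richt\'arik \cite{cr}, extending work of Grimmer and Shen, compute the exact worst case for convex objectives with general unbiased noise, and show that the logarithm is then necessary. Cesari and Colomboni \cite{cc} remove it for i.i.d.\ convex Lipschitz losses, with a constant that depends on the dimension.

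The ingredients of our proof are known. Coupling runs through common samples is standard for iterated random functions \cite{df} and in stability analysis \cite{hrs}. Dieuleveut, Durmus and Bach \cite{ddb} use the same mean-square contraction for SGD without a regularizer. The closest work is that of Schliserman and Koren \cite{sk}, who use the fact that deleting updates produces a copy in law of an earlier iterate. They apply it at logarithmically many scales to control gradient norms, and then use suffix averaging. What we add is that, under strong convexity, a single deletion inserted into the one-step inequality bounds the risk itself. We know of no earlier proof of \eqref{eq:main} for a constant step and a general convex regularizer.

\subsection{Contributions}
\begin{itemize}
\item We give a short proof of \eqref{eq:main} for the last iterate, with a constant step and any convex regularizer. For example, with $\gamma=1/(2L)$ it holds at every stage if the initial sample size is at least $4\kappa\ln(12\kappa)$, where $\kappa=L/\mu$.
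\item We deduce the $O(n)$ complexity bound of \cite[Theorem 3]{source}. No result of \cite{source} is used.
\end{itemize}
Section~\ref{sec:problem} fixes the setting, Section~\ref{sec:method} states the results, and Section~\ref{sec:con} concludes. All proofs are in the appendix; the main proof consists of Appendices \ref{app:step}--\ref{app:main}.

\section{Problem Definition}\label{sec:problem}
Fix a stage. Let $\xi=(z,z')$ be a random pair drawn by its sampler, and let $\ell_\xi(w)$ be the loss on that pair, including its importance weight if there is one. The objective is
\[
R(w)=f(w)+\lambda\Omega(w),\qquad f(w)=\E\,\ell_\xi(w),\qquad \nabla f(w)=\E\,\nabla\ell_\xi(w),
\]
where $w\in\mathbb{R}^d$ and $\lambda\ge0$. Thus $R$ is the risk for which the sampled gradient is unbiased. It is the population risk if pairs come from the population. It is the empirical risk if they come from a training set, on which we then condition. For the opposite-label sampler of \cite{source}, $f$ is the weighted mean over opposite pairs, as in AUC maximization.

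\subsection{Assumptions and Notations}
The pairs $\xi_1,\dots,\xi_T$ are i.i.d.\ and independent of the starting point $w^0$. We write $g_t=\nabla\ell_{\xi_t}(w^{t-1})$ and $\prox_h(x)=\arg\min_v\{h(v)+\frac12\|v-x\|^2\}$. We assume $\Delta<\infty$, since otherwise there is nothing to prove.

\begin{assumption}[Convexity]\label{a:convex}
Each $\ell_\xi$ is convex, $f$ is $\mu$-strongly convex with $\mu>0$, and $\Omega:\mathbb{R}^d\to\mathbb{R}$ is convex.
\end{assumption}
\begin{assumption}[Smoothness]\label{a:smooth}
Each $\nabla\ell_\xi$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Variance]\label{a:var}
$\E\|g_t-\nabla f(w^{t-1})\|^2\le\sigma^2$ for every $t$.
\end{assumption}

These assumptions are in force throughout. They are those of \cite[Theorem 2]{source}, except that we require strong convexity only of the mean loss. We use two textbook facts. The proximal map of a closed proper convex function is $1$-Lipschitz \cite[Proposition 12.28]{bc}. A convex function $\ell$ with $L$-Lipschitz gradient satisfies \cite[Theorem 2.1.5]{nesterov}
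\begin{equation}\label{eq:coco}
\|\nabla\ell(x)-\nabla\ell(y)\|^2\le L\ip{\nabla\ell(x)-\nabla\ell(y)}{x-y}.
\end{equation}

\section{Methodology}\label{sec:method}
Algorithm~\ref{alg} restates the method of \cite{source}. We examine one update in Section~\ref{sec:step} and the effect of deleting an update in Section~\ref{sec:stab}. Section~\ref{sec:conv} combines the two, and Section~\ref{sec:comp} counts gradient evaluations.

\begin{algorithm}[h]
\caption{Stagewise DSGD \cite{source}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $n$ examples, initial size $m_0\le n$, growth rate $\beta>1$, step sizes, initial point $\bar w$
\FOR{$m=m_0,m_1,\dots,n$, where $m_s=\min\{\lceil\beta m_{s-1}\rceil,n\}$}
\STATE $w^0\gets\bar w$, \ $T\gets m$
\FOR{$t=1,\dots,T$}
\STATE draw $\xi_t$ from the sampler of this stage
\STATE $w^t\gets\prox_{\gamma_t\lambda\Omega}(w^{t-1}-\gamma_tg_t)$
\ENDFOR
\STATE $\bar w\gets w^T$
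\ENDFOR
\RETURN $\bar w$
\end{algorithmic}
\end{algorithm}

\subsection{One step of doubly stochastic gradient descent}\label{sec:step}
For a step size $0<\gamma\le1/L$, put
\[
q=1-\gamma\mu\in[0,1),\qquad \nu=\tfrac12(1+\gamma L)\gamma\sigma^2\le\gamma\sigma^2 .
\]
We begin with the standard inequality behind the bound for the averaged iterate.

\begin{proposition}[One step]\label{p:step}
Let $\gamma_t=\gamma\le1/L$, and let $u$ be a function of $w^0,\xi_1,\dots,\xi_{t-1}$ with $\E R(u)<\infty$. Then
\begin{equation}\label{eq:step}
\E[R(w^t)-R(u)]\le\nu+\frac{q\,\E\|w^{t-1}-u\|^2-\E\|w^t-u\|^2}{2\gamma}.
\end{equation}
\end{proposition}
The proof is in Appendix~\ref{app:step}.

\subsection{Stability under Deletion}\label{sec:stab}
Let the step be constant and write $\Phi_t(x)=\prox_{\gamma\lambda\Omega}(x-\gamma\nabla\ell_{\xi_t}(x))$. The outputs with and without the first update are
\[
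w^T=\Phi_T\circ\dots\circ\Phi_2(w^1),\qquad v=\Phi_T\circ\dots\circ\Phi_2(w^0),
\]
where the composition is the identity if $T=1$.

\begin{proposition}[Stability]\label{p:stab}
If $\gamma\le1/L$, then $v$ has the law of $w^{T-1}$, and $\E\|w^T-v\|^2\le q^{T-1}\,\E\|w^1-w^0\|^2$.
\end{proposition}
The proof is in Appendix~\ref{app:stab}.

\subsection{Convergence Analysis}\label{sec:conv}
\begin{theorem}\label{th:main}
For every constant step $0<\gamma\le1/L$ and every stage length $T\ge1$,
\begin{equation}\label{eq:strong}
\E[R(w^T)-R(w^*)]\le\nu+\frac{(1-\gamma\mu)^T}{\gamma\mu}\,(\Delta+\nu).
\end{equation}
In particular, \eqref{eq:main} holds whenever $\gamma<1/L$ and
\begin{equation}\label{eq:length}
\gamma\mu T\ge\ln\frac{3T}{1-\gamma L}.
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:main}.

\begin{remark}
Condition \eqref{eq:length} does not appear in \cite{source}. It restricts the step size and the initial sample size, which are left unspecified there.
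\begin{enumerate}
\item It can be met by inputs that depend only on the loss. For $\gamma=1/(2L)$ it reads $T/(2\kappa)\ge\ln(6T)$. Since $\ln x\le x/2$, we have $\ln(6T)\le\ln(12\kappa)+T/(4\kappa)$. So it holds at all stages if $m_0\ge4\kappa\ln(12\kappa)$.
\item If it fails and $\gamma\le1/(2L)$, the first term of \eqref{eq:main} is at least $\Delta/\ln(6T)$. For such steps the theorem covers every case in which \eqref{eq:main} reduces the gap by more than a logarithmic factor.
\end{enumerate}
\end{remark}

\begin{remark}
Unbiasedness and bounded variance alone do not give \eqref{eq:main} with $\gamma=1/(2L)$, however long the stage. The following is a quadratic variant of the examples in \cite{cr}. Let $\kappa$ be an integer, $\Omega=0$, $f(w)=\sum_{k=1}^\kappa\frac{L}{2k}w_k^2$, $w^0=0$ and $T\ge\kappa$. For each $k\le\kappa$, add a random sign times $\sigma$ to coordinate $k$ of the gradient at step $T+1-k$, and add no other noise. Then $|w^T_k|=\gamma\sigma(1-\frac1{2k})^{k-1}\ge\gamma\sigma/2$. Hence $f(w^T)\ge\frac1{16}\gamma\sigma^2\ln\kappa$, although $\Delta=0$. Proposition~\ref{p:stab} is where we use that the algorithm samples in the same way at every step.
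\end{remark}

The algorithm accepts a sequence of step sizes, and with this freedom \eqref{eq:main} holds for stages of any length. The next statement applies the linear-decay technique of \cite{zg,lz,defazio}. We claim no novelty for it, and Theorem~\ref{th:main} does not depend on it.

\begin{proposition}[Stages of any length]\label{p:short}
For every $0<\gamma\le1/L$ and $T\ge1$, the steps $\gamma_t=\gamma(T+1-t)/T$ give \eqref{eq:main}.
\end{proposition}
The proof is in Appendix~\ref{app:short}.

\subsection{Computational Complexity}\label{sec:comp}
Let the stage of size $m$ minimize the empirical risk $R_m$. Suppose that, given the data, Assumptions \ref{a:convex}--\ref{a:var} hold with the same $\mu,L,\sigma$ at all stages. As in \cite{source}, assume that the population risk $R_\infty$ satisfies
\[
\E\sup_w|R_m(w)-R_\infty(w)|\le V_m:=c\,m^{-\alpha},\qquad c>0,\quad 0\le\alpha\le\tfrac12,
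\]
and that the initial point has expected gap at most $V_{m_0}$ for $R_{m_0}$.

\begin{corollary}\label{cor}
In the stage of size $m$, use the constant step $\gamma=(16\beta+\ln m)/(\mu m)$. If $m_0$ exceeds a constant independent of $n$, then Algorithm~\ref{alg} returns $\bar w$ with $\E[R_n(\bar w)-\min R_n]\le V_n$ after at most $\frac{2\beta-1}{\beta-1}\,n$ gradient evaluations.
\end{corollary}
The proof is in Appendix~\ref{app:cor}.

\section{Conclusions}\label{sec:con}
The last-iterate guarantee for stagewise proximal pairwise learning follows from two uses of the one-step inequality and one contraction estimate. The same argument shows that the initial gap is forgotten exponentially fast. We have neither proved nor refuted \eqref{eq:main} for constant steps outside \eqref{eq:length}. That case is not needed for the complexity bound, and it is related to the question left open in \cite{sk} of whether logarithmic factors are necessary for smooth convex losses.

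\appendix
\section{Proof of the Convergence Theorem}

\subsection{Proof of Proposition~\ref{p:step}}\label{app:step}
Write $w=w^{t-1}$, $w^+=w^t$ and $e=g_t-\nabla f(w)$. The point $w^+$ minimizes the $\frac1\gamma$-strongly convex function $\lambda\Omega(\cdot)+\ip{g_t}{\cdot}+\frac1{2\gamma}\|\cdot-w\|^2$, so
\[
\lambda\Omega(w^+)-\lambda\Omega(u)\le\ip{g_t}{u-w^+}+\frac{\|w-u\|^2-\|w^+-u\|^2-\|w^+-w\|^2}{2\gamma}.
\]
Smoothness and strong convexity of $f$ at $w$ give
\[
f(w^+)-f(u)\le\ip{\nabla f(w)}{w^+-u}+\tfrac L2\|w^+-w\|^2-\tfrac\mu2\|w-u\|^2 .
\]
Adding the two,
\[
R(w^+)-R(u)\le\frac{q\|w-u\|^2-\|w^+-u\|^2}{2\gamma}
+\Big[\ip{e}{u-w^+}-\frac{1-\gamma L}{2\gamma}\|w^+-w\|^2\Big].
\]
Condition on $w^0,\xi_1,\dots,\xi_{t-1}$, and let $\tau^2$ and $s^2$ be the conditional variances of $e$ and $w^+$ (mean squared distances to the mean). Since $e$ has mean zero, Cauchy--Schwarz bounds the mean of $\ip{e}{u-w^+}$ by $\tau s$. The mean of $\|w^+-w\|^2$ is at least $s^2$. Also $s\le\gamma\tau$, because $w^+$ lies within $\gamma\|e\|$ of $\prox_{\gamma\lambda\Omega}(w-\gamma\nabla f(w))$. The bracket therefore has conditional mean at most
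\[
\Big(\tau s-\frac{s^2}{2\gamma}\Big)+\frac{Ls^2}{2}\le\frac{\gamma\tau^2}{2}+\frac{L\gamma^2\tau^2}{2}.
\]
Taking expectations and using $\E\tau^2\le\sigma^2$ gives \eqref{eq:step}. All expectations are finite, by $\frac\mu2\|x-w^*\|^2\le R(x)-R(w^*)$ and induction on $t$ with $u=w^*$. \qed

\subsection{Proof of Proposition~\ref{p:stab}}\label{app:stab}
Both $v$ and $w^{T-1}$ result from $T-1$ i.i.d.\ updates applied to $w^0$, so they have the same law. Fix $x,y$ and put $D=\nabla\ell_{\xi_t}(x)-\nabla\ell_{\xi_t}(y)$. By \eqref{eq:coco} and $\gamma L\le1$,
\[
\E\|\Phi_t(x)-\Phi_t(y)\|^2\le\E\|x-y-\gamma D\|^2\le\|x-y\|^2-\gamma\ip{\E D}{x-y}\le q\|x-y\|^2 ,
\]
where the last step is strong convexity of $f$. Apply this conditionally for $t=2,\dots,T$. \qed

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
Take $t=1$ and $u=w^0$ in \eqref{eq:step}. The left side is at least $-\Delta$, so
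\[
\E\|w^1-w^0\|^2\le2\gamma(\Delta+\nu).
\]
Now take $t=T$ and $u=w^*$, and replace $w^{T-1}$ by $v$, which has the same law. For all vectors $a,b$,
\[
q\|a\|^2-\|b\|^2=\frac{q\|a-b\|^2-\|qa-b\|^2}{1-q}\le\frac{q}{\gamma\mu}\|a-b\|^2 .
\]
Together with Proposition~\ref{p:stab}, this yields
\[
\E[R(w^T)-R(w^*)]-\nu
\le\frac{\E\big[q\|v-w^*\|^2-\|w^T-w^*\|^2\big]}{2\gamma}
\le\frac{q}{\gamma\mu}\cdot\frac{\E\|w^T-v\|^2}{2\gamma}
\le\frac{q^T}{\gamma\mu}(\Delta+\nu),
\]
which is \eqref{eq:strong}.

Under \eqref{eq:length} we have $q^T\le\exp(-\gamma\mu T)\le(1-\gamma L)/(3T)$ and $\gamma\mu T\ge1$. So $q^T/(\gamma\mu)$ is at most both $1/(\gamma\mu T)$ and $(1-\gamma L)/2$. The right side of \eqref{eq:strong} is then at most
\[
\frac{\Delta}{\gamma\mu T}+\frac{1+\gamma L}{2}\gamma\sigma^2+\frac{1-\gamma L}{2}\gamma\sigma^2,
\]
which is the right side of \eqref{eq:main}. \qed

\section{Remaining Proofs}

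\subsection{Proof of Proposition~\ref{p:short}}\label{app:short}
At step $t$ write $j=T+1-t$, so that $\gamma_t=\gamma j/T$. Put $u_0=w^*$ and $u_t=u_{t-1}+(w^t-u_{t-1})/j$. Then $u_T=w^T$. Let $b_0=\E\|w^0-w^*\|^2/T^2$ and $b_t=\E\|w^t-u_{t-1}\|^2/j^2$. The definitions give $\E\|w^{t-1}-u_{t-1}\|^2=j^2b_{t-1}$. By convexity of $R$ and Proposition~\ref{p:step} with step $\gamma_t$,
\[
\E[R(u_t)-R(u_{t-1})]\le\frac1j\,\E[R(w^t)-R(u_{t-1})]\le\frac{T}{2\gamma}(b_{t-1}-b_t)+\frac{\gamma\sigma^2}{T}.
\]
Sum over $t$ and use $\E\|w^0-w^*\|^2\le2\Delta/\mu$. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}
Since $\alpha<1$, we can take $m_0$ so large that $\gamma\le1/(2L)$ and $\gamma\sigma^2\le V_m/2$ for all $m\ge m_0$. Then $\gamma\mu m\ge\ln(6m)$, so \eqref{eq:length} holds.

We show by induction that the stage of size $m$ ends with expected gap at most $V_m$. The first stage starts with expected gap at most $V_{m_0}$. A later stage follows one of size $k\ge m/(2\beta)$, and the gaps for $R_m$ and $R_k$ differ by at most $2\sup_w|R_m(w)-R_k(w)|$. It therefore starts with expected gap at most $V_k+2(V_k+V_m)\le8\beta V_m$. In both cases, applying Theorem~\ref{th:main} given the data and then averaging bounds the final gap by
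\[
\frac{8\beta V_m}{16\beta}+\frac{V_m}{2}=V_m .
\]
The last stage costs $n$ evaluations. The earlier stages have sizes below $n$ that grow by a factor of at least $\beta$, so together they cost at most $n\beta/(\beta-1)$. \qed

\end{document}
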